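\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\mat}[1]{\mathbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathrm{Pr}}
\newcommand{\stabrank}{r_{\mathrm{stab}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Extremal a posteriori bounds for Gaussian trace estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\footnotesize
{\bf Abstract}: The matrix-vector products that form the Gaussian trace estimator also supply an estimate of its standard error. We ask which symmetric matrix makes this error estimate most misleading. With two or more samples, the answer for each tail and at every tolerance is a matrix of rank one. For positive semidefinite matrices, the worst-case probability of an overestimate is exactly the normal tail. The results give finite-sample confidence intervals for the trace that require no knowledge of the matrix and no extra products, and whose one-sided multipliers are the smallest possible.
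\end{quote}

\section{Introduction}

Consider a nonzero symmetric matrix $\mat{A}\in\mathbb{R}^{n\times n}$ and a matrix $\mat{Z}\in\mathbb{R}^{n\times m}$ of independent standard normal entries. The {\em Gaussian trace estimator}
\[
\tr_m^G(\mat{A}) := \frac1m\tr(\mat{Z}^T\mat{A}\mat{Z})
\]
has mean $\tr(\mat{A})$ and standard deviation $\sqrt{2/m}\,\|\mat{A}\|_F$. Cortinovis and Kressner \cite{ck} bound its error in terms of $\|\mat{A}\|_F$ and $\|\mat{A}\|_2$, and Hallman \cite{hallman} identifies the spectra with the worst tails when these two norms are given. His bound involves the stable rank $\stabrank(\mat{A}):=\|\mat{A}\|_F^2/\|\mat{A}\|_2^2$.

\begin{theorem}[\cite{hallman}]\label{thm:hallman}
Let $X$ be a Gamma variable with shape $m\,\stabrank(\mat{A})/2$ and rate $m/(2\|\mat{A}\|_2)$. For all $\varepsilon$ beyond a threshold,
\[
\prob\left(|\tr_m^G(\mat{A})-\tr(\mat{A})|\geq\varepsilon\right)\leq 2\,\prob(X-\E[X]\geq\varepsilon).
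\]
\end{theorem}

A user who does not know the trace is unlikely to know these norms. The product $\mat{A}\mat{Z}$ has already been computed, however, and $\|\mat{A}\mat{Z}\|_F^2/m$ is an unbiased estimate of $\|\mat{A}\|_F^2$. This suggests measuring the error in the following units.

\begin{definition}
The {\em estimated standard error} and the {\em self-normalized error} are
\[
s_m(\mat{A}):=\frac{\sqrt2}{m}\|\mat{A}\mat{Z}\|_F
\quad\text{and}\quad
U_m(\mat{A}):=\frac{\tr(\mat{A})-\tr_m^G(\mat{A})}{s_m(\mat{A})}.
\]
\end{definition}

The numerator and denominator are dependent. If the samples nearly miss a dominant eigenvector, then the estimate is poor and $s_m(\mat{A})$ is small at the same time. This paper determines how bad that effect can be.

\subsection{Extremal bounds}

We pose the extremal question of \cite{hallman} for $U_m(\mat{A})$. Since this ratio is scale invariant, no norm has to be fixed, and the supremum can range over all nonzero symmetric matrices of all dimensions. For $a>0$ define
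\begin{equation}\label{def:H}
H_a(t):=\prob\left(\frac{a-X}{\sqrt X}>t\right),\qquad X\sim Gamma(a,1).
\end{equation}
We will show that for $m\geq2$ and $t\geq0$,
\begin{align}
\sup_{\mat{A}}\ \prob(U_m(\mat{A})>t)&=H_{m/2}(t),\label{eqn:intro1}\\
\sup_{\mat{A}}\ \prob(|U_m(\mat{A})|>t)&\leq H_{m/2}(t)/H_{m/2}(0).\label{eqn:intro2}
\end{align}
For symmetric positive semidefinite (SPSD) matrices, overestimates are much better behaved. With $\Phi$ the standard normal CDF, for $m\geq 1$ and $t\geq0$,
\begin{equation}\label{eqn:intro3}
\sup_{\mat{A}\ \mathrm{SPSD}}\ \prob(U_m(\mat{A})<-t)=1-\Phi(t).
\end{equation}

\subsection{The tail}

Theorem \ref{thm:hallman} applies in a tail region whose starting point is left as a conjecture in \cite{hallman}. The self-normalized problem needs no such region: \eqref{eqn:intro1}--\eqref{eqn:intro3} hold for every $t\geq0$. On the other hand, the worst tail is now heavy, since $H_{m/2}(t)$ decays like $t^{-m}$.

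\subsection{The extremal matrices}

The supremum in \eqref{eqn:intro1} is attained by every SPSD matrix of rank one. If the stable rank is known to be at least an integer $\rho$, the worst case becomes $\mat{I}_\rho$ and the bound improves to $H_{m\rho/2}(t)$. The supremum in \eqref{eqn:intro3} is approached by $\mat{I}_n$ as $n\to\infty$.

\subsection{Related work}

The closest rigorous result is due to Persson, Cortinovis, and Kressner \cite[Lemmas 2.2--2.3]{pck}. They bound $\|\mat{A}\|_F$ from one set of samples, using \cite{rsa}, and apply the bound of \cite{ck} to an independent set. Their practical algorithm reuses the samples, and they note that the resulting dependence puts it outside their proof. Martinsson and Tropp \cite[Sec.~4]{mt} describe error estimates based on the sample variance and the bootstrap, which do not come with finite-sample coverage guarantees. Bellec and Zhang \cite{bz} prove asymptotic normality for $\mat{z}^Tf(\mat{z})-\operatorname{div}f(\mat{z})$ with an estimated variance. Our statistic corresponds to a linear $f$. We know of no earlier extremal result for it at $t>0$.

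At $t=0$ the denominator plays no role, and the question is of the type studied for nonnegative weights in \cite{sb,rsa,rs}. For that part we use the interpolation technique of those papers, in the variance-preserving form of \cite{hallman}. Our other tool is Gamma integration by parts. The first identity in Lemma \ref{lemma:ibp} is standard in Stein's method, where our squared denominator appears as a Stein kernel \cite{np}. The new step is to combine it with a second derivative taken along the level sets of the statistic.

\section{Majorization}

The method of \cite{hallman} orders spectra of equal Frobenius norm by a form of majorization, written $\preceq_F$, and shows that each tail is monotone in this order. That monotonicity fails for the self-normalized error, even far out in the tail.

For example, the spectra $(1,-1)\preceq_F(1,1)\preceq_F(\sqrt2,0)$ form a chain. Let $X_1,X_2$ be independent $Gamma(\alpha,1)$ variables with $\alpha=m/2$. For these three spectra $-U_m$ is distributed as
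\[
\frac{X_1-X_2}{\sqrt{X_1+X_2}},\qquad
\frac{X_1+X_2-2\alpha}{\sqrt{X_1+X_2}},\qquad
\frac{X_1-\alpha}{\sqrt{X_1}}.
\]
The first and third exceed $t>0$ only if $X_1>t^2$. The second exceeds $t$ whenever $X_1+X_2>t^2+4\alpha$, which is more likely by a factor of order $t^{2\alpha}$. So for all large $t$ the tail probability rises and then falls along the chain. We will instead compare each spectrum directly with the extremal one.

\section{Gamma random variables}

Let $X_i\sim Gamma(\alpha_i,1)$, $1\leq i\leq n$, be independent, and let $\lambda_i$ be nonzero real weights. Write
\begin{equation}\label{def:YV}
Y:=\sum_i\lambda_i(X_i-\alpha_i),\qquad V:=\sum_i\lambda_i^2X_i,\qquad R:=\sqrt V,\qquad U:=-\frac YR,
\end{equation}
and $a:=\sum_i\alpha_i\lambda_i^2=\var[Y]=\E[V]$. We call $Y$ a {\em Gamma sum}.

If the $\lambda_i$ are the nonzero eigenvalues of $\mat{A}$ and every $\alpha_i=m/2$, then diagonalizing $\mat{A}$ shows that $(\tr_m^G(\mat{A})-\tr(\mat{A}),\,s_m(\mat{A}))$ is distributed as $\frac2m(Y,R)$. Hence $U_m(\mat{A})$ is distributed as $U$.

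\subsection{Basic properties}

The numbers $\pi_i:=\lambda_i^2X_i/V$ form a random probability vector. Denote the mean, second moment, and variance of the weights under $\pi$ by
\[
\ell:=\sum_i\pi_i\lambda_i,\qquad h:=\sum_i\pi_i\lambda_i^2,\qquad \nu:=h-\ell^2\geq0.
\]
We regard all of these quantities as functions of $x=(X_1,\ldots,X_n)\in(0,\infty)^n$. The operators $D_k:=\sum_i\lambda_i^kx_i\partial_i$, $k=1,2$, commute, and
\begin{equation}\label{eqn:rules}
D_1Y=V,\qquad D_2Y=D_1V=\ell V,\qquad D_2V=hV,\qquad D_1\ell=\nu.
\end{equation}
Call a smooth function $F$ {\em regular} if $|F|+\sum_i|x_i\partial_iF|\leq C(1+\|x\|)^CV^{-s}$ for some constants $C$ and $0\leq s<\sum_i\alpha_i$.

\begin{lemma}\label{lemma:ibp}
If $F$ is regular, then
\begin{equation}\label{eqn:ibp}
\E[D_1F]=\E[YF]\quad\text{and}\quad \E[D_2F]=\E[(V-a)F].
\end{equation}
If $F,G$ are smooth and $G\,D_1F$ and $G\,D_2F$ are regular, then
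\begin{equation}\label{eqn:bracket}
\E[D_1F\,D_2G-D_2F\,D_1G]=\E\big[G\big((V-a)D_1F-Y\,D_2F\big)\big].
\end{equation}
\end{lemma}

We also need the fact that a positive Gamma sum has its median below its mean. For Gaussian quadratic forms this is well known (see \cite{sb}).

\begin{lemma}\label{lemma:half}
If all weights are positive, then $\prob(Y>0)\leq\frac12$. In particular, $H_a(0)\geq\frac12$.
\end{lemma}

\subsection{The distribution families}

Multiplying the weights by a positive constant does not change $U$, so we are free to normalize them.

\begin{definition}\label{def:admissible}
A Gamma sum with variance $a$ is {\em admissible} if either
\begin{enumerate}
\item[(i)] $a\geq2$ and $|\lambda_i|\leq1$ for all $i$, or
\item[(ii)] $a\geq1$, $\alpha_i=a$ for all $i$, and $\sum_i\lambda_i^2=1$.
\end{enumerate}
\end{definition}

Case (i) describes matrices with a lower bound on the stable rank. Case (ii) is needed only to reach $m=2$ and $m=3$. If $Y$ is admissible, so is $-Y$.

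\begin{lemma}\label{lemma:spread}
An admissible sum satisfies $\ell\leq 1$, $h\leq1$, and $\nu\leq a(1-\ell)$ everywhere.
\end{lemma}

These three lemmas are proved in Appendix \ref{apx:basic}.

\section{Comparison theorems}

We compare $\prob(U>t)$ with $H_a(t)$ in two steps. The first shows that their ratio decreases in $t$, and the second shows that it starts at or below one.

\subsection{The size of the error}

\begin{theorem}\label{thm:ratio}
For an admissible sum with variance $a$, the ratio $\prob(U>t)/H_a(t)$ is nonincreasing on $[0,\infty)$.
\end{theorem}

The proof is in Appendix \ref{apx:ratio}. In outline, \eqref{eqn:ibp} shows that the distribution of $U$ is governed by the single function $\E[\ell/R\mid U=u]$, and that the tail decays more slowly when this function is larger. In the extremal case of one weight equal to $1$, we have $\ell=1$ and $R=r(U)$, where
\begin{equation}\label{def:r}
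r(u):=\tfrac12\big(\sqrt{u^2+4a}-u\big)
\end{equation}
is the positive root of $r^2+ur=a$. For other sums the inequality $\ell/R\leq1/r(U)$ can fail pointwise. We use \eqref{eqn:bracket} to show that it holds on average over each level set of $U$ in $\{U>0\}$.

\subsection{The sign of the error}

\begin{theorem}\label{thm:sign}
For an admissible sum with variance $a$, $\prob(U>0)\leq H_a(0)$.
\end{theorem}

The proof (Appendix \ref{apx:sign}) deforms $Y$ while keeping its variance fixed. As in \cite{hallman}, the CDF then changes at a rate given by the second derivative of an auxiliary density. Lemma \ref{lemma:ibp} provides a formula for this second derivative from which its sign can be read off.

\subsection{Positive weights}

When the weights have one sign, so does $\ell$, and the lighter tail can be compared with a normal tail. No admissibility is needed (proof in Appendix \ref{apx:ratio}).

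\begin{theorem}\label{thm:normal}
If all weights are positive, then $\prob(U<-t)\leq1-\Phi(t)$ for all $t\geq0$.
\end{theorem}

\section{Application to trace estimation}

We can now state the main result.

\begin{theorem}\label{thm:matrix}
Let $\mat{A}$ be nonzero and symmetric with $\stabrank(\mat{A})\geq\rho\geq1$. Assume either that $\rho=1$ and $m\geq2$, or that $m\rho\geq4$. Put $a=m\rho/2$. Then for all $t\geq0$ and either choice of sign,
\begin{align}
\prob\left(\pm\big(\tr(\mat{A})-\tr_m^G(\mat{A})\big)>t\,s_m(\mat{A})\right)&\leq H_a(t),\label{eqn:one}\\
\prob\left(|\tr(\mat{A})-\tr_m^G(\mat{A})|>t\,s_m(\mat{A})\right)&\leq H_a(t)/H_a(0).\label{eqn:two}
\end{align}
If $\rho$ is an integer, \eqref{eqn:one} is an equality for $\mat{A}=\pm\diag(\mat{I}_\rho,\mat{0})$.
\end{theorem}

\begin{proof}
Scale $\mat{A}$ so that $\|\mat{A}\|_F^2=\rho$. Then $\|\mat{A}\|_2\leq1$, and the Gamma sums of $\mat{A}$ and $-\mat{A}$ are admissible with variance $a$. By Theorem \ref{thm:ratio},
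\[
\prob(\pm U>t)\leq\prob(\pm U>0)\,H_a(t)/H_a(0).
\]
Theorem \ref{thm:sign} now gives \eqref{eqn:one}, and adding the two inequalities gives \eqref{eqn:two}. For $\mat{I}_\rho$ we have $V\sim Gamma(a,1)$ and $Y=V-a$, which is the situation in \eqref{def:H}.
\end{proof}

\begin{theorem}\label{thm:matrix:spsd}
For nonzero SPSD $\mat{A}$, $m\geq1$, and $t\geq0$,
\[
\prob\left(\tr_m^G(\mat{A})-\tr(\mat{A})>t\,s_m(\mat{A})\right)\leq1-\Phi(t).
\]
For each $m$ and $t$, no smaller bound holds for all SPSD matrices.
\end{theorem}

\begin{proof}
The bound is Theorem \ref{thm:normal}. By the central limit theorem and the law of large numbers, $U_m(\mat{I}_n)$ converges in distribution to a standard normal variable as $n\to\infty$.
\end{proof}

The factor $1/H_a(0)$ in \eqref{eqn:two} is at most $2$ and cannot be reduced at $t=0$. It is not needed in the far tail, as the next result shows (proof in Appendix \ref{apx:two}).

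\begin{theorem}\label{thm:two}
For $m\geq2$, the function $C_m(t):=\sup_{\mat{A}}\prob(|U_m(\mat{A})|>t)/H_{m/2}(t)$ is nonincreasing on $[0,\infty)$ and tends to $1$ as $t\to\infty$.
\end{theorem}

To obtain confidence bounds, fix $0<\delta\leq\frac12$ and let $x_\delta$ be the $\delta$-quantile of $\chi_m^2/m$. Then $H_{m/2}(t_\delta)=\delta$ for
\[
t_\delta:=\sqrt{m/2}\,\big(x_\delta^{-1/2}-x_\delta^{1/2}\big).
\]
So for $m\geq2$ and every symmetric matrix, each of the two inequalities
\[
\tr_m^G(\mat{A})-t_\delta\,s_m(\mat{A})\ \leq\ \tr(\mat{A})\ \leq\ \tr_m^G(\mat{A})+t_\delta\,s_m(\mat{A})
\]
fails with probability at most $\delta$, and no smaller multiplier has this property. For SPSD matrices the multiplier on the left can be lowered to $\Phi^{-1}(1-\delta)$, and no further.

The table lists the multipliers for a 95\% interval. For comparison, its last row combines \cite[Thm.~1]{ck} with $\|\mat{A}\|_2\leq\|\mat{A}\|_F$ and the Frobenius norm bound of \cite[Lemma 2.2]{pck}, allowing each of the two bounds to fail with probability $0.025$.

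\begin{center}
\begin{tabular}{l|cccc}
$m$ & 5 & 10 & 30 & 100\\ \hline
$t_{0.025}$ & 3.23 & 2.65 & 2.28 & 2.12\\
union bound & 16.7 & 9.67 & 5.75 & 4.23
\end{tabular}
\end{center}

\section{Conclusion}

The Gaussian trace estimator comes with a rigorous error bar that costs one Frobenius norm of an $n\times m$ matrix and one chi-squared quantile. Because nothing is assumed about the spectrum, the guarantee survives deflation. In Hutch++ \cite{mmmw} with Gaussian samples, for instance, the estimator is applied to $(\mat{I}-\mat{Q}\mat{Q}^T)\mat{A}(\mat{I}-\mat{Q}\mat{Q}^T)$ with $\mat{Q}$ independent of $\mat{Z}$, so our theorems apply conditionally on $\mat{Q}$. They do require $m$ to be chosen independently of $\mat{Z}$, and so do not cover the stopping rule of \cite{pck}.

The choice of sampling distribution matters. For Hermitian matrices and complex Gaussian samples the shapes are $\alpha_i=m$, so \eqref{eqn:intro1} and \eqref{eqn:intro2} hold for all $m\geq1$ with $H_m$ in place of $H_{m/2}$ and $s_m=\|\mat{A}\mat{Z}\|_F/m$. For random signs no finite multiplier works when $\delta<2^{-m}$, since the $2\times2$ matrix of ones gives $\mat{A}\mat{Z}=\mat{0}$ with probability $2^{-m}$.

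Two questions remain open here: whether \eqref{eqn:intro1} holds for a single real sample, and whether rank one is exactly the worst case for the two-sided probability at every $t$.

\appendix
\section{Proofs}

\subsection{Basic properties}\label{apx:basic}

\begin{proof}[Proof of Lemma \ref{lemma:ibp}]
Since $V$ is at least a constant multiple of $\sum_iX_i\sim Gamma(\sum_i\alpha_i,1)$, regularity makes $(1+X_i)F$ and $X_i\partial_iF$ integrable. For almost every value of the other coordinates, $Fx_i^{\alpha_i}e^{-x_i}$ is therefore an integrable function of $\log x_i\in\mathbb{R}$ with integrable derivative. This derivative integrates to zero, which gives $\E[X_i\partial_iF]=\E[(X_i-\alpha_i)F]$. Multiply by $\lambda_i$ or $\lambda_i^2$ and sum to get \eqref{eqn:ibp}.

Since $D_1$ and $D_2$ commute, $D_1F\,D_2G-D_2F\,D_1G=D_2(G\,D_1F)-D_1(G\,D_2F)$. Applying \eqref{eqn:ibp} to each term gives \eqref{eqn:bracket}.
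\end{proof}

To check regularity below, note that $\ell$ and $h$ are bounded and that $x_i\partial_i$ maps $Y,V,\ell,h$ to $\pi_iV/\lambda_i$, $\pi_iV$, $\pi_i(\lambda_i-\ell)$, $\pi_i(\lambda_i^2-h)$, respectively.

\begin{proof}[Proof of Lemma \ref{lemma:half}]
The vector $y=(\log X_i)_i$ has density proportional to $e^{-\Psi}$, where $\Psi=\sum_i(e^{y_i}-\alpha_iy_i)$. Restrict $\Psi$ to a line $\tau\mapsto(y_i+\tau\lambda_i)_i$. Along it $\Psi'=Y$, $\Psi''>0$, and $\Psi'''>0$. Also $\Psi'$ runs from $-\sum_i\alpha_i\lambda_i$ to $\infty$, so it has one zero $\tau_0$. The function $u\mapsto\Psi(\tau_0+u)-\Psi(\tau_0-u)$ is convex on $[0,\infty)$ and vanishes with its derivative at $0$, so it is nonnegative there. Thus $\{Y>0\}$ carries at most half of the mass on every such line. Fubini's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:spread}]
In both cases $|\lambda_i|\leq1$, so $|\ell|\leq1$ and $h\leq1$. In case (i), $\nu\leq1-\ell^2\leq2(1-\ell)\leq a(1-\ell)$. In case (ii), use
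\[
(\pi_i+\pi_j)(\pi_j\lambda_i^2+\pi_i\lambda_j^2)-\pi_i\pi_j(\lambda_i-\lambda_j)^2=(\pi_j\lambda_i+\pi_i\lambda_j)^2\geq0
\]
and $\pi_i+\pi_j\leq1$ to get
\[
\nu=\sum_{i<j}\pi_i\pi_j(\lambda_i-\lambda_j)^2\leq\sum_i(1-\pi_i)\lambda_i^2=1-\ell^2-\nu.
\]
Hence $\nu\leq\frac12(1-\ell^2)\leq1-\ell\leq a(1-\ell)$.
\end{proof}

\subsection{The size of the error}\label{apx:ratio}

We begin with two observations. First, $U$ is a nonconstant analytic function of $x$. Its gradient is therefore nonzero almost everywhere, so $U$ has a density.

Second, $|Y|$ is bounded away from zero on $\{U\geq u_0\}$ for each $u_0>0$. Indeed, with $c=\sum_i\alpha_i\lambda_i$ and $L=\max_i|\lambda_i|^{-1}$, on this set
\[
|Y+c|\leq LV\leq LY^2/u_0^2\quad\text{and}\quad Y\neq0,
\]
which excludes small $|Y|$ whether or not $c=0$. It follows that $R=|Y|/U$ is bounded away from zero when $U$ lies in a compact subset of $(0,\infty)$.

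In this subsection a {\em test function} is a smooth $g\geq0$ with compact support in $(0,\infty)$. The next lemma is the central estimate.

\begin{lemma}\label{lemma:key}
For an admissible sum and every test function $g$,
\[
\E[g(U)\,\ell/R]\leq\E[g(U)/r(U)].
\]
\end{lemma}

\begin{proof}
Take $F=-U$. By \eqref{eqn:rules},
\begin{equation}\label{eqn:DU}
D_1F=R+\tfrac12U\ell,\quad D_2F=\ell R+\tfrac12Uh,\quad D_1R=\tfrac12\ell R,\quad D_2R=\tfrac12hR.
\end{equation}
Write $r=r(U)$, and take $G=g(U)\,w(U,R)$, where
\[
w:=\frac{1}{R\,(R+U/2)\,(rR+a)}.
\]
By the second observation, $G\,D_1F$ and $G\,D_2F$ are regular with $s=0$. On the left of \eqref{eqn:bracket} the derivatives of $G$ with respect to $U$ cancel, and \eqref{eqn:DU} gives
\begin{align*}
D_1F\,D_2G-D_2F\,D_1G&=\tfrac12\nu R^2\,g(U)\,\partial_Rw,\\
(V-a)D_1F-Y\,D_2F&=P(\ell)+\tfrac12\nu RU^2,
\end{align*}
where $P(\ell):=(R+\frac12U\ell)(R^2+UR\ell-a)$. Thus \eqref{eqn:bracket} says that $\E[g(U)B]=0$, where
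\[
B:=wP(\ell)+\tfrac12\nu Rw\,(U^2+\gamma),\qquad
\gamma:=-\frac{R\,\partial_Rw}{w}=1+\frac{R}{R+U/2}+\frac{rR}{rR+a}.
\]
It now suffices to show that $B\leq1/r-\ell/R$ wherever $U>0$.

By \eqref{def:r}, $R^2+UR-a=(R-r)(rR+a)/r$, so $wP(1)=1/r-1/R$. Also
\[
P(1)-P(\ell)=\tfrac12(1-\ell)\,U(3R^2-a)+\tfrac12(1-\ell^2)\,U^2R.
\]
Using these two facts and $1/R=w\,(R+U/2)(rR+a)$, we find
\begin{align*}
\frac1r-\frac\ell R-B
&=\frac{1-\ell}{R}+w\big(P(1)-P(\ell)\big)-\tfrac12\nu Rw\,(U^2+\gamma)\\
&=wR\Big[(1-\ell)\big(a+rR+\tfrac32UR+\tfrac12rU\big)+\tfrac12(1-h)U^2-\tfrac12\nu\gamma\Big].
\end{align*}
Now $\gamma\leq2+rR/a$, so Lemma \ref{lemma:spread} gives $\frac12\nu\gamma\leq(1-\ell)(a+\frac12rR)$. Since also $\ell\leq1$ and $h\leq1$, the bracket is nonnegative.
\end{proof}

The next two lemmas turn a bound of this kind into a comparison of tails. For a random variable $W$ with density $f_W$ and for $u>0$, put
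\[
N_W(u):=\int_u^\infty(1+v^{-2})f_W(v)\,dv.
\]

\begin{lemma}\label{lemma:stein}
For any Gamma sum and every test function $g$,
\[
\int_0^\infty g(u)N_U(u)\,du=\E\left[g(U)\left(\frac1U+\frac{\ell}{2R}\right)\right].
\]
\end{lemma}

\begin{proof}
Let $\bar g(u)=\int_{-\infty}^ug$ and $F=\bar g(U)/Y$, with $F=0$ where $U\leq0$. By the second observation, $F$ is regular with $s=0$. From \eqref{eqn:DU} and $Y=-UR$,
\[
D_1F=g(U)\left(\frac1U+\frac{\ell}{2R}\right)-\frac{\bar g(U)}{U^2}.
\]
By \eqref{eqn:ibp} this has mean $\E[\bar g(U)]$. Finally, $\E[(1+U^{-2})\bar g(U)]=\int gN_U$ by Fubini's theorem.
\end{proof}

\begin{lemma}\label{lemma:compare}
Let $U$ and $W$ have densities, with $f_W>0$ on $(0,\infty)$. Suppose that for some positive function $b$,
\[
N_U\leq b\,f_U\quad\text{and}\quad N_W=b\,f_W\quad\text{almost everywhere on }(0,\infty).
\]
Then $\prob(U>t)/\prob(W>t)$ is nonincreasing on $[0,\infty)$.
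\end{lemma}

\begin{proof}
The ratio $\eta=N_U/N_W$ is locally absolutely continuous on $(0,\infty)$, and the hypotheses give $f_U\geq\eta f_W$ almost everywhere. Hence
\[
\eta'=(1+u^{-2})\,\frac{\eta f_W-f_U}{N_W}\leq0.
\]
Let $\omega(u)=u^2/(1+u^2)$, which is increasing on $(0,\infty)$. For $t>0$, Fubini's theorem gives
\[
\prob(U>t)=\omega(t)N_U(t)+\int_t^\infty\omega'(u)N_U(u)\,du,
\]
and likewise for $W$. As $\eta$ is nonincreasing, $\prob(U>t)\leq\eta(t)\prob(W>t)$. Therefore $f_W(t)\prob(U>t)\leq f_U(t)\prob(W>t)$ for almost every $t>0$, so the ratio of the tails has nonpositive derivative. Continuity extends the conclusion to $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
Put $b(u)=1/u+1/(2r(u))$. By Lemmas \ref{lemma:key} and \ref{lemma:stein}, $\int gN_U\leq\int g\,b\,f_U$ for every test function, so $N_U\leq bf_U$ almost everywhere. Let $W=(a-X)/\sqrt X$ with $X\sim Gamma(a,1)$. This is the statistic \eqref{def:YV} for a single weight equal to $1$, where $\ell=1$ and $R=r(W)$. So Lemma \ref{lemma:stein} gives $N_W=bf_W$, and Lemma \ref{lemma:compare} applies.
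\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Change the signs of all weights, so that we must bound $\prob(U>t)$ when they are negative. Then $\ell\leq0$, and Lemma \ref{lemma:stein} gives $N_U(u)\leq f_U(u)/u$ almost everywhere. For standard normal $W$, differentiation shows that $N_W(u)=f_W(u)/u$. Lemma \ref{lemma:compare} yields $\prob(U>t)\leq2\,\prob(U>0)(1-\Phi(t))$, and $\prob(U>0)\leq\frac12$ by Lemma \ref{lemma:half}.
\end{proof}

\subsection{The sign of the error}\label{apx:sign}

\begin{lemma}\label{lemma:second}
If $\sum_i\alpha_i>2$, then for every smooth $\varphi$ with compact support in $\mathbb{R}$,
\[
\E[\varphi''(Y)]=\E\left[\frac{\varphi(Y)}{V^2}\sum_i\pi_i\big(Y^2+2Y\lambda_i+2\lambda_i^2-a\big)\right].
\]
\end{lemma}

\begin{proof}
Every use of Lemma \ref{lemma:ibp} here is justified with $s=2$. Apply the first identity in \eqref{eqn:ibp} to $\varphi'(Y)/V$ and then to $\varphi(Y)(Y+\ell)/V^2$:
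\[
\E[\varphi''(Y)]=\E\left[\varphi'(Y)\frac{Y+\ell}{V}\right]
=\E\left[\varphi(Y)\frac{(Y+\ell)(Y+2\ell)-V-\nu}{V^2}\right].
\]
Next, \eqref{eqn:bracket} with $F=Y$ and $G=\varphi(Y)/V^3$ gives
\[
0=\E\left[\varphi(Y)\frac{V-a-Y\ell+3\nu}{V^2}\right].
\]
Adding the two equations leaves the numerator $Y^2+2Y\ell+2h-a$.
\end{proof}

For nonzero $p,q$, let $f_{p,q}$ be the density of $Y+p\psi+q\psi'$, where $\psi,\psi'$ are standard exponential variables independent of each other and of $Y$.

\begin{lemma}\label{lemma:concave}
Suppose that $\sum_i\alpha_i\geq2$ and that
\begin{equation}\label{eqn:cond}
2(\lambda_i-p)(\lambda_i-q)<a\quad\text{for all }i.
\end{equation}
Then $f_{p,q}''(0)\leq0$.
\end{lemma}

\begin{proof}
The characteristic function of $f_{p,q}$ is $O(|\xi|^{-4})$, so $f_{p,q}$ is twice continuously differentiable. Apply Lemma \ref{lemma:second} to the Gamma sum $\tilde Y=Y+p(\psi-1)+q(\psi'-1)$, whose variance is $a+p^2+q^2$. At $\tilde Y=-p-q$, the term belonging to a weight $\lambda$ equals
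\[
(p+q)^2-2(p+q)\lambda+2\lambda^2-a-p^2-q^2=2(\lambda-p)(\lambda-q)-a.
\]
This is negative for every weight of $\tilde Y$, including $p$ and $q$. The terms stay negative for $\tilde Y$ in a neighborhood of $-p-q$, so $\E[\varphi''(\tilde Y)]\leq0$ for all $\varphi\geq0$ supported there. Hence $f_{p,q}''\leq0$ near $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sign}]
Note that $\prob(U>0)=\prob(Y<0)$. For imaginary $z=\mathrm{i}\xi$ we have $\E[e^{zY}]=e^{K(z)}$, where
\[
K(z)=\sum_i\alpha_i\kappa(\lambda_iz),\qquad\kappa(z):=-z-\log(1-z),\qquad\frac{\partial}{\partial u}\kappa(uz)=\frac{uz^2}{1-uz}.
\]
Consider a path $Y_\theta$ of Gamma sums, each with variance $a$ and $\sum_i\alpha_i\geq2$, such that $|e^{K_\theta(\mathrm{i}\xi)}|\leq C/(1+\xi^2)$ and
\begin{equation}\label{eqn:path}
\frac{\partial}{\partial\theta}K_\theta(z)=\int\frac{z^3}{(1-pz)(1-qz)}\,d\mu_\theta(p,q)
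\end{equation}
for nonnegative measures $\mu_\theta$ with $\int|pq|^{-1}d\mu_\theta\leq C$. These bounds allow us to differentiate the inversion formula
\[
\prob(Y_\theta<0)=\frac12-\frac1\pi\int_0^\infty\Re\,\frac{e^{K_\theta(\mathrm{i}\xi)}}{\mathrm{i}\xi}\,d\xi
\]
under the integral sign. The result is
\[
\frac{d}{d\theta}\prob(Y_\theta<0)=-\int f_{p,q}''(0)\,d\mu_\theta(p,q),
\]
with $f_{p,q}$ formed from $Y_\theta$. By Lemma \ref{lemma:concave}, $\prob(Y_\theta<0)$ is nondecreasing as long as the weights of $Y_\theta$ satisfy \eqref{eqn:cond} for $\mu_\theta$-almost all $(p,q)$. We now construct such paths.

\medskip\noindent{\em Case (i).}
Let $K^{(0)}=K$, $K^{(1)}=\sum_i\alpha_i\kappa(|\lambda_i|z)$, and $K^{(2)}=a\,\kappa(z)$. Interpolate linearly from $K^{(0)}$ to $K^{(1)}$, and then from $K^{(1)}$ to $K^{(2)}$. Each convex combination belongs to a Gamma sum, obtained by pooling the two sets of weights and multiplying their shapes by $1-\theta$ and $\theta$. It has variance $a$ and weights in $[-1,1]$, so its shapes add up to at least $a\geq2$. The bound on $|e^{K_\theta}|$ holds at the endpoints and hence along each segment.

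The difference $K^{(1)}-K^{(0)}$ is a nonnegative combination of terms
\[
\kappa(cz)-\kappa(-cz)=\int_0^c\frac{2u^2z^3}{(1-uz)(1+uz)}\,du,\qquad 0<c\leq1.
\]
This has the form \eqref{eqn:path} with $(p,q)=(u,-u)$. Condition \eqref{eqn:cond} holds because $2(\lambda^2-u^2)<2\leq a$ for every weight $\lambda$.

The difference $K^{(2)}-K^{(1)}$ is a nonnegative combination of terms
\[
c^2\kappa(z)-\kappa(cz)=c^2(1-c)\int_0^1\frac{u^2z^3}{(1-uz)(1-cuz)}\,du,\qquad 0<c\leq1.
\]
Here $(p,q)=(u,cu)$. Now $p$, $q$, and all weights lie in $(0,1]$, so \eqref{eqn:cond} holds again. In both stages the factor $u^2$ makes $\int|pq|^{-1}d\mu_\theta$ finite. The path ends at $X-a$ with $X\sim Gamma(a,1)$, so $\prob(Y<0)\leq\prob(X<a)=H_a(0)$.

\medskip\noindent{\em Case (ii).}
With all shapes equal to $a$, the probability $\prob(Y<0)$ is a continuous function of the weights on the unit sphere of $\mathbb{R}^n$, where zero weights are simply dropped. Among its maximizers choose one for which $\sum_i\lambda_i^3$ is largest. If it has no positive weight, the maximum is at most $\frac12\leq H_a(0)$ by Lemma \ref{lemma:half}. If its only nonzero weight is $1$, the maximum is $H_a(0)$.

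Otherwise let $p_0>0$ be the largest weight and $q_0$ the smallest of the other nonzero weights. For small $\theta\geq0$ replace them by
\[
p=\sqrt{p_0^2+\theta},\qquad q=\sgn(q_0)\sqrt{q_0^2-\theta}.
\]
The weights stay on the sphere, and $p>q$ for $\theta>0$. These two weights stay away from zero and have total shape $2a\geq2$, which gives the bound on $|e^{K_\theta}|$. Moreover
\[
\frac{\partial}{\partial\theta}K_\theta(z)=\frac{a\,(p-q)}{2}\,\frac{z^3}{(1-pz)(1-qz)}.
\]
At $\theta=0$ every nonzero weight satisfies $(\lambda_i-p)(\lambda_i-q)\leq0$, so \eqref{eqn:cond} holds for small $\theta$. Thus the perturbed weights are still maximizers. But $\sum_i\lambda_i^3$ has derivative $\frac32(p-q)>0$ for $\theta>0$, which contradicts our choice.
\end{proof}

\subsection{The two-sided tail}\label{apx:two}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $a=m/2$. By Theorem \ref{thm:ratio}, $\prob(|U_m(\mat{A})|>t)/H_a(t)$ is nonincreasing for each $\mat{A}$, and hence so is $C_m$. Rank-one matrices show that $C_m\geq1$.

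Suppose that $\lim_{t\to\infty} C_m(t)>c>1$. Then there are matrices $\mat{A}_j$ with $\|\mat{A}_j\|_F=1$ whose ratio exceeds $c$ at $t=j$, and therefore on all of $[0,j]$. List their eigenvalues by decreasing magnitude, padded with zeros. Pass to a subsequence along which the $i$th eigenvalue converges to a limit $\lambda_i$ for each $i$, and put $\sigma^2=a(1-\sum_i\lambda_i^2)\geq0$. The pairs $(Y_j,V_j)$ converge in distribution to
\[
Y_\infty=\sum_i\lambda_i(X_i-a)+\sigma\zeta,\qquad V_\infty=\sum_i\lambda_i^2X_i+\sigma^2,
\]
where $\zeta$ is an independent standard normal variable. To see this, let $i_j\to\infty$ so slowly that the first $i_j$ eigenvalues of $\mat{A}_j$ converge to $(\lambda_i)_i$ in the Euclidean norm. The remaining eigenvalues are at most $i_j^{-1/2}$ in magnitude, so Lyapunov's central limit theorem applies to their part of $Y_j$ and Chebyshev's inequality to their part of $V_j$.

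Since $V_\infty>0$ almost surely, $U_m(\mat{A}_j)$ converges in distribution to $U_\infty=-Y_\infty/\sqrt{V_\infty}$. Hence
\begin{equation}\label{eqn:limit}
\prob(|U_\infty|\geq t)\geq c\,H_a(t)\quad\text{for all }t\geq0.
\end{equation}
As $H_a(t)\sim(a/t)^{2a}/\Gamma(a+1)$ for large $t$, this forces $\E|U_\infty|^{3a}=\infty$.

If $\sigma>0$, or if two of the $\lambda_i$ are nonzero, then $\E[V_\infty^{-s}]<\infty$ for $0<s<2a$. Since $Y_\infty$ has moments of all orders, H\"older's inequality gives $\E|U_\infty|^{3a}<\infty$, a contradiction. In the remaining case $U_\infty=\pm(a-X_1)/\sqrt{X_1}$, so
\[
\prob(|U_\infty|\geq t)\leq H_a(t)+\prob(X_1\geq t^2)=(1+o(1))H_a(t).
\]
This contradicts \eqref{eqn:limit} as well.
\end{proof}

\end{document}
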